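# A Tight Memory–Loss Tradeoff for Weakly Dependent Episodic Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an episodic, transition-independent multi-agent Markov decision process (MMDP), an agent gains nothing by remembering its past. Sahabandu, Niu, Clark, and Poovendran relaxed independence to $\delta$-transition dependence, at the price of an error linear in $\delta$. We determine how far memory can reduce an error of this kind. Consider $m$ agents, rewards in $[0,1]$, a horizon $H$, and local state and action sets, with $H$ and all set sizes at most $N$. Suppose the transitions are within total variation distance $\kappa/H$ of independent ones. For $\kappa\le1$, large $N$, and $b\le\sqrt N$, the worst-case per-stage loss of local policies with $b$ bits of memory, relative to history-dependent local policies, is
$$\Theta\Big(\min\big\{\kappa,\ \kappa\sqrt{m/b}\,\log N+\kappa^2\big\}\Big)$$
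with absolute constants. For $\delta$-dependent MMDPs the upper bound holds with $\kappa=m\delta H$, and it is tight for each fixed $m$. Thus $O(m\kappa^{-2}\log^2N)$ bits make the error second order, and in this range of memory no higher order is possible. We also show that the guarantee fails for general ergodic MMDPs if the horizon is replaced by the ergodicity coefficient.

## I. Introduction

Teams of robots, patrol units, and sensors are often modeled as MMDPs in which each agent sees only its own state. An optimal decentralized policy may depend on the agent's entire history, which is costly to store and to act on.

Transition independence (TI) removes this cost. If the agents move independently, the current local state and the time suffice for optimal decentralized control [2], [3]. Sahabandu et al. [1] introduced $\delta$-transition dependence, under which the other agents can change an agent's transition law by at most $\delta$. They plan memoryless policies on a nearby TI model and bound the resulting error by $O(\bar\lambda m\delta)$, where $\bar\lambda$ is an ergodicity coefficient.

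Once $\delta>0$, however, an agent's history carries information about its teammates. This raises the question of whether a first-order error is unavoidable, or whether a little memory can remove it.

In this paper we answer that question for episodic MMDPs, where $\bar\lambda$ is of the order of the horizon $H$. The benchmark is the best history-dependent local policy. With $\kappa$ and $N$ as in the abstract, our contributions are as follows.

- We compress any history-dependent local policy to $b$ bits per agent. At every time, the joint state-action distribution changes by $O(\kappa\sqrt{m/b}\log N+\kappa^2)$. The construction does not depend on the reward.
- We show that both terms are necessary for $\kappa\le1$, large $N$, and $b\le\sqrt N$, with the loss capped at order $\kappa$. In particular, controllers with polynomially many memory states still lose $\Omega(\kappa)$ in the worst case. For two agents, the examples are $\delta$-dependent and can have monotone submodular rewards.
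- For every even $m$ and $m\delta H\le1$, we give a $\delta$-dependent example, with $O(H2^{m/2})$ local states, in which $H/27$ bits still lose $(m\delta H)^2/768$.
- In the ergodic average-reward model of [1], we give two-agent examples with $O(b^3)$ local states in which $b$ bits lose a constant, although $\bar\lambda m\delta$ is arbitrarily small.

The two terms have different causes. One interaction links the present to a random past moment, so a random sample of the past is enough to account for it. Two interactions can select a past moment and later ask about it, which requires remembering nearly everything.

Section II reviews related work, and Section III collects background. Section IV gives the model and the algorithm, which Section V analyzes. Section VI contains the lower bounds, and Section VII concludes.

## II. Related Work

Decentralized TI models were studied in [2], [3]. With submodular rewards they admit greedy $1/2$-approximations [4], [5], which [1] extends to $\delta$-dependence. The guarantee in [1] compares against memoryless policies and includes a factor of about two from local search. We study the additive cost of dependence, against a stronger benchmark, and place no limit on planning time.

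Later work measures dependence in related ways. Jin et al. [6] define the dependence level used below, and bound the error of independent learning linearly in it. Chen and Peng [7] bound the error of value decomposition by a measure of entanglement. Wang et al. [8] bound the loss from cutting a team into subteams. To our knowledge, neither a second-order guarantee for small-memory policies nor a matching memory lower bound was known in these models.

Memory-bounded controllers are a standard planning tool [9]. For a single partially observing agent, finite windows are near-optimal under filter stability [10], and [11] gives instance-dependent lower bounds for finite memory. Our upper bound assumes no filter stability.

Several of our tools are borrowed. Replacing a policy by a Markov policy with the same marginals is due to Derman and Strauch [12]. Martingale proofs that a sample stays accurate when the data depend on it appear in [13], [14]. The statistic $(\mu-\nu)/(\mu+\nu)$ is used in robust testing [15]. Our first example embeds the index problem [16]. The second is in the spirit of results showing that sampling is a space-optimal sketch [17].

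## III. Background and Preliminaries

This section records four elementary facts. Throughout, $\log$ is to base two.

### A. Distances and Information

For distributions on a finite set, let $\|\mu-\nu\|_{TV}=\frac12\sum_y|\mu(y)-\nu(y)|$ and
$$\Delta(\mu,\nu)=\sum_y\frac{(\mu(y)-\nu(y))^2}{\mu(y)+\nu(y)},$$
with $0/0=0$.

**Lemma 1.** $\|\bigotimes_i\mu_i-\bigotimes_i\nu_i\|_{TV}^2\le\sum_i\Delta(\mu_i,\nu_i)$.

*Proof:* The squared Hellinger distance $\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$ is at least $\|\mu-\nu\|_{TV}^2$ and is subadditive over products. It is at most $\Delta(\mu,\nu)$ term by term. ∎

**Lemma 2.** If $\mathbf E e^{\Xi(y)}\le1$ for every $y$ in a finite set $\mathcal Y$, then $\mathbf E\max_y\Xi(y)\le\ln|\mathcal Y|$.

*Proof:* By Jensen's inequality, $e^{\mathbf E\max_y\Xi(y)}\le\sum_y\mathbf Ee^{\Xi(y)}$. ∎

**Lemma 3.** Let $X_1,\dots,X_n$ be independent uniform bits, and let $Z$ take at most $2^b$ values. Let $\tau$ be independent of $(X,Z)$, with $\Pr(\tau=t)\le\beta$ for all $t$. A guess of $X_\tau$ from $(Z,\tau)$ and independent randomness is correct with probability at most $\frac12+\sqrt{\beta b\ln2/2}$.

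*Proof:* Let $I_t=I(X_t;Z)$, in nats. Independence of the bits gives $\sum_tI_t\le b\ln2$. Given $\tau=t$, Pinsker's inequality bounds the success probability by $\frac12+\sqrt{I_t/2}$. Average over $\tau$ and use concavity. ∎

### B. Submodular Rewards

We call a reward *monotone submodular* if it is a monotone submodular set function evaluated at $\{(i,s_i,a_i):i\le m\}$.

**Lemma 4.** For two agents and any reward $R$ with values in $[0,1]$, the reward $(3+R)/4$ is monotone submodular.

*Proof:* Give sets of size $0$, $1$, $2$, and at least $3$ the values $0$, $\frac12$, $\frac{3+R}4$, and $1$. Take $R=0$ on pairs belonging to one agent. The marginal gains at successive sizes lie in $\{\frac12\}$, $[\frac14,\frac12]$, $[0,\frac14]$, and $\{0\}$. They are therefore nonnegative and nonincreasing. ∎

## IV. Problem Formulation and Proposed Algorithm

### A. System Model and Problem Formulation

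An episodic MMDP has $m$ agents with state sets $S_i$ and action sets $A_i$, and a horizon $H$. It has *size at most $N$*, where $N\ge2$, if $H,|S_i|,|A_i|\le N$. The initial local states are independent. The joint state moves according to $P_t(s'\mid s,a)$ for $t=1,\dots,H-1$. The rewards $R_t$ lie in $[0,1]$, and
$$J(\pi)=\frac1H\sum_{t=1}^H\mathbf E_\pi R_t(s_t,a_t).$$

Under a *local policy*, each agent acts on its own history of states and actions, using private randomness. Under a *$b$-bit policy*, agent $i$ has a memory $z_{i,t}$ with at most $2^b$ values. It draws $a_{i,t}$ from a law depending on $(t,s_{i,t},z_{i,t})$. It then draws $z_{i,t+1}$ from a law depending on $(t,z_{i,t},s_{i,t},a_{i,t},s_{i,t+1})$. The case $b=0$ gives the randomized memoryless policies.

Let $J^*$ and $J_b^*$ be the optimal values over local policies and over $b$-bit policies. We study the *loss* $J^*-J_b^*$.

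**Definition 1 ([1]).** The MMDP is *$\delta$-dependent* if the following holds for all $t,i,s_i,a_i$. The conditional law of $s_i'$ given $(s,a,s'_{-i})$ changes by at most $\delta$ in total variation as $(s_{-i},a_{-i},s'_{-i})$ varies over the values for which it is defined.

**Definition 2 ([6]).** The MMDP has *dependence level at most $\rho$* if there are product kernels $\hat P_t(s'\mid s,a)=\prod_i\hat P_{i,t}(s_i'\mid s_i,a_i)$ such that $\|P_t(\cdot\mid s,a)-\hat P_t(\cdot\mid s,a)\|_{TV}\le\rho$ for all $t,s,a$.

**Lemma 5 ([1, Lemma 5]).** A $\delta$-dependent MMDP has dependence level at most $m\delta$.

*Proof:* Take $\hat P_{i,t}(\cdot\mid s_i,a_i)$ to be one of the laws in Definition 1. The law of $s_i'$ given $(s,a,s_1',\dots,s_{i-1}')$ is a mixture of those laws, so it is within $\delta$ of this choice. Couple the coordinates one at a time. ∎

*Relation to the parameter of [1].* Repeating the episode gives an average-reward MMDP whose environment state is the clock. Each stationary policy induces a periodic chain with one recurrent class. The coefficient $\bar\lambda=\max_\pi\Lambda_1((I-P_\pi)^\#)$ of [1] equals the largest span of a bias function, over stationary policies and rewards $r$ in $[0,1]$.

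If $\bar r$ is the average reward, the bias is the expected sum of $r-\bar r$ until the episode ends. It lies in $[-H\bar r,H(1-\bar r)]$. Rewarding only the first $\lfloor H/2\rfloor$ steps gives span at least $\lfloor H/2\rfloor\lceil H/2\rceil/H$. Hence $2H/9\le\bar\lambda\le H$ for $H\ge2$, and $m\delta H$ is $\bar\lambda m\delta$ up to an absolute constant.

### B. Proposed Algorithm

Suppose the dependence level is at most $\kappa/H$, with $\kappa>0$. Mix each $\hat P_{i,t}$ with a small multiple of the uniform law. We may then assume that $\hat P_t$ is positive and within distance $\rho$ of $P_t$, where $\rho(H-1)\le\kappa$. Write $\hat{\mathbf E}$ for expectation under $\hat P$. Under $\hat P$ and any local policy, the agents' trajectories are independent.

Let $x_{i,t}=(s_{i,t},a_{i,t},s_{i,t+1})$ and $y_{i,t}=(s_{i,t},a_{i,t})$, with joint versions $x_t$ and $y_t$. Define
$$D_t(s,a,s')=\frac{P_t(s'\mid s,a)}{\hat P_t(s'\mid s,a)}-1 .$$
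Given the history up to $a_t$, under $\hat P$ the variable $D_t(x_t)$ has mean zero and mean absolute value at most $2\rho$.

Fix a local policy $\pi$. The *importance* of a local transition $x$ is
$$g_{i,t}(x)=\hat{\mathbf E}_\pi\,|D_t(x,x_{-i,t})|,$$
where only the other agents' transitions are averaged. For all local $s,a$,
$$\sum_{s'}\hat P_{i,t}(s'\mid s,a)\,g_{i,t}(s,a,s')\le2\rho. \tag{1}$$

Each agent keeps a notebook of transitions, sampled according to importance. It acts as $\pi$ would on average, given that notebook.

**Algorithm 1: Compression of a local policy**

*Input:* a local policy $\pi$ and a capacity $K\ge1$. *Output:* a local policy $\pi'$.

1. Set $\theta=8\kappa/K$ and $p_{i,t}(x)=\min\{1,g_{i,t}(x)/\theta\}$.
2. Start each agent with an empty notebook $z_{i,1}$.
3. After transition $x_{i,t}$, draw $\xi_{i,t}\sim\mathrm{Bernoulli}(p_{i,t}(x_{i,t}))$. If $\xi_{i,t}=1$ and the notebook has fewer than $K$ entries, append $(t,x_{i,t})$.
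4. Run $\pi_i$ under $\hat P$ while keeping this notebook, which $\pi_i$ ignores. Let $\pi'_i(\cdot\mid t,s,z)$ be the conditional law of $a_{i,t}$ given $s_{i,t}=s$ and $z_{i,t}=z$ in this process. Define it arbitrarily on null events.

Each notebook slot has at most $N^4$ values, including "empty". Thus $\pi'$ is a $b$-bit policy whenever $4K\log N\le b$.

## V. Optimality Analysis

The analysis has three stages. We first expand the true distribution around the TI model. We then show that each agent's notebook nearly preserves the relation between its important past transitions and its present. Finally, we combine the agents. Fix a time $T\le H$ throughout.

**Lemma 6.** For every local policy and every set $B$ of joint state-action pairs,
$$\Big|\Pr(y_T\in B)-\hat{\mathbf E}\Big[\mathbf 1_B(y_T)\Big(1+\sum_{t<T}D_t\Big)\Big]\Big|\le\kappa^2 .$$

*Proof:* The likelihood ratio of the trajectory up to time $T$ is
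$$\prod_{t<T}(1+D_t)=1+\sum_{t<T}D_t+\sum_{u<t<T}D_uD_t\prod_{v<u}(1+D_v).$$
The product over $v$ is nonnegative with mean one. Conditioning first at time $t$ and then at time $u$, each term of the last sum has mean zero and mean absolute value at most $4\rho^2$. Its expectation against an indicator is therefore at most $2\rho^2$ in absolute value. There are at most $(H-1)^2/2$ such terms. ∎

**Lemma 7.** Under $\hat P$, for all $i$ and $t$, the pair $(z_{i,t},y_{i,t})$ has the same law under $\pi$ and $\pi'$. The same holds for $x_{i,t}$.

*Proof:* We use the induction of [12]. The laws of $(z_{i,1},s_{i,1})$ agree. If the laws of $(z_{i,t},s_{i,t})$ agree, then Step 4 makes the laws of $(z_{i,t},y_{i,t})$ agree. Both processes draw $(s_{i,t+1},z_{i,t+1})$ from this pair by the same kernel. ∎

For $t<T$, let $G_{i,t}(\cdot\mid x)$ and $G'_{i,t}(\cdot\mid x)$ be the laws of $y_{i,T}$ given $x_{i,t}=x$ under $\hat P$, for $\pi$ and $\pi'$ respectively. These need not agree, because $\pi'$ forgets the transitions it does not record. Put
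$$\Delta_{i,t}(x)=\Delta\big(G_{i,t}(\cdot\mid x),G'_{i,t}(\cdot\mid x)\big),\qquad \Gamma_i=\sum_{t<T}\hat{\mathbf E}\big[g_{i,t}(x_{i,t})\,\Delta_{i,t}(x_{i,t})\big].$$
By Lemma 7, either policy may be used in this expectation.

**Lemma 8.** $\Gamma_i\le98\,\kappa\log N/K$.

*Proof:* Drop the index $i$, and abbreviate $g_t=g_t(x_t)$ and $p_t=p_t(x_t)$. Let
$$\phi_t(x,y)=\frac{G_t(y\mid x)-G_t'(y\mid x)}{G_t(y\mid x)+G'_t(y\mid x)}\in[-1,1],$$
with value zero where undefined. For each local state-action pair $y$, define
$$U(y)=\sum_{t<T}g_t\,\phi_t(x_t,y),\qquad V(y)=\sum_{t<T}g_t\,\phi_t(x_t,y)^2 .$$
Since $x_t$ has the same law under both policies, the choice of $\phi_t$ gives
$$\hat{\mathbf E}_\pi U(y_T)-\hat{\mathbf E}_{\pi'}U(y_T)=\Gamma=\hat{\mathbf E}_\pi V(y_T)+\hat{\mathbf E}_{\pi'}V(y_T). \tag{2}$$
The notebook estimates $U$ by
$$\tilde U(y)=\sum_{(t,x)\in z_T}g_t(x)\phi_t(x,y)/p_t(x).$$
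The value $\tilde U(y_T)$ is a function of $(z_T,y_T)$. Hence, by Lemma 7,
$$\hat{\mathbf E}_\pi\tilde U(y_T)=\hat{\mathbf E}_{\pi'}\tilde U(y_T). \tag{3}$$

We now bound the estimation error under either policy. Let $o_t$ indicate that $z_t$ is not full. Omitting terms with $g_t=0$, we have
$$\tilde U(y)-U(y)=M(y)-\sum_{t<T}(1-o_t)g_t\phi_t(x_t,y),$$
where
$$M(y)=\sum_{t<T}o_t\Big(\frac{\xi_t}{p_t}-1\Big)g_t\phi_t(x_t,y).$$

*Sampling error.* Fix $y$, and condition on everything before the coin $\xi_t$. The $t$-th term of $M(y)$ vanishes if $p_t=1$. Otherwise $g_t=\theta p_t$, and the term equals $o_t\theta(\xi_t-p_t)\phi_t(x_t,y)$. In both cases it has mean zero, absolute value at most $\theta$, and second moment at most $\theta g_t\phi_t(x_t,y)^2$. Applying $e^u\le1+u+u^2$ for $|u|\le1$, one step at a time, gives
$$\hat{\mathbf E}\exp\Big(\pm\frac{M(y)}{2\theta}-\frac{V(y)}{4\theta}\Big)\le1 .$$
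This holds even though later actions of $\pi'$ depend on earlier coins. There are at most $N^2$ values of $y$. Applying Lemma 2 for each sign yields
$$|\hat{\mathbf E}M(y_T)|\le\tfrac12\hat{\mathbf E}V(y_T)+4\theta\ln N. \tag{4}$$

*Overflow error.* By (1), the conditional mean of $2^{\xi_t}$ given the history up to $a_t$ is at most $1+2\rho/\theta$. Hence $\hat{\mathbf E}\,2^{\sum_t\xi_t}\le e^{2\kappa/\theta}=e^{K/4}$. The notebook therefore fills with probability at most $e^{K/4}2^{-K}\le1/K$. Since $o_t$ is known before transition $t$, (1) also gives
$$\hat{\mathbf E}\sum_{t<T}(1-o_t)g_t\le2\kappa/K=\theta/4. \tag{5}$$

Combining (2)–(5) for the two policies gives $\Gamma\le\frac12\Gamma+8\theta\ln N+\theta/2$. Thus
$$\Gamma\le\theta(16\ln N+1)\le98\kappa\log N/K.$$ ∎

These lemmas give the upper bound.

**Theorem 1.** Consider an episodic MMDP with $m$ agents, size at most $N$, and dependence level at most $\kappa/H$, where $\kappa>0$. This includes every $\delta$-dependent one with $m\delta H\le\kappa$. For every local policy $\pi$ and every $b\ge0$, there is a $b$-bit policy $\pi'$ such that, for all $T\le H$, the laws of $(s_T,a_T)$ under $\pi$ and $\pi'$ are within total variation distance
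$$\min\Big\{2\kappa,\ 40\,\kappa\sqrt{m/b}\,\log N+2\kappa^2\Big\}.$$
In particular, $J^*-J^*_b$ is at most this quantity.

*Proof:* For the first bound, apply Step 4 with a notebook that stays empty. By Lemma 7 and independence, the laws of $y_T$ agree under $\hat P$. By stepwise coupling, each is within $\rho(H-1)\le\kappa$ of its counterpart under $P$. This settles the case $b<4\log N$, where the minimum is $2\kappa$.

For the second bound, take $K=\lfloor b/(4\log N)\rfloor\ge b/(8\log N)$ and apply Lemma 6 to both policies. The terms $\hat{\mathbf E}\mathbf 1_B(y_T)$ agree, and so do the laws of each $x_t$. Given $x_t$, the law of $y_T$ is $\bigotimes_iG_{i,t}(\cdot\mid x_{i,t})$ under $\pi$ and $\bigotimes_iG'_{i,t}(\cdot\mid x_{i,t})$ under $\pi'$. By Lemma 1 and the Cauchy–Schwarz inequality, the first-order terms differ by at most
$$\sum_{t<T}\hat{\mathbf E}\Big[|D_t|\Big(\sum_i\Delta_{i,t}(x_{i,t})\Big)^{1/2}\Big]\le\Big(\sum_{t<T}\hat{\mathbf E}|D_t|\Big)^{1/2}\Big(\sum_i\Gamma_i\Big)^{1/2}.$$
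Here we used $\hat{\mathbf E}\big[|D_t|\bigm|x_{i,t}\big]=g_{i,t}(x_{i,t})$. The first factor is at most $\sqrt{2\kappa}$. By Lemma 8, the product is at most
$$14\kappa\sqrt{m\log N/K}\le40\kappa\sqrt{m/b}\,\log N .$$
The two remainders from Lemma 6 add $2\kappa^2$. ∎

## VI. Lower-Bound Examples

We give one example for each term of Theorem 1, combine them, and then turn to the ergodic model. Both examples have $k$ *sources*, which observe data and act, and $k$ *watchers*, which have no choices. Actions never affect transitions. Unless stated otherwise, a state stays unchanged and the reward is zero.

### A. Two Interactions

*1) Setting.* Let $H=3n$ and $k\delta H\le1$. The watchers start idle, and all coins below are independent.

- At times $t\le n$, the state of source $i$ is a fresh uniform bit $X_{i,t}$. Each idle watcher moves, with probability $\delta$, to the absorbing *active* state $(t,X_{1,t},\dots,X_{k,t})$.
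- At time $n+1$ all sources are idle. If some watcher is active, let $\tau$ be the time stored by the lowest-numbered one. In that case, at each time $n<t\le2n$, each idle source moves with probability $\delta$ to the absorbing *informed* state $\tau$.
- At times $t>2n$, each source plays a bit. The reward is one if some source is informed and the lowest-numbered informed source $I$ plays $X_{I,\tau}$. This bit is stored in the watcher's state.

Given the joint state, the agents move independently. Each follows an autonomous law with probability at least $1-\delta$, and at most $k$ agents can deviate in any step. The MMDP is therefore $\delta$-dependent, with dependence level at most $k\delta$. Its size is at most $3n2^k$.

*2) Result.*

**Proposition 1.** If $b\le n/9$, then $J^*-J_b^*\ge(k\delta H)^2/192$.

*Proof:* Let
$$q=1-(1-\delta)^{kn}\ge1-e^{-k\delta H/3}\ge k\delta H/4 .$$
Some source is informed with probability $q^2$. A source that remembers its bits always answers correctly, so $J^*=q^2/3$.

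Now take a $b$-bit policy. Condition on some watcher being active, and on second-phase coins for which some source is informed. This fixes $I$ and the time at which it is informed. The index $\tau$ is independent of the bits and of the memory $z_{I,n+1}$. Its probabilities are proportional to $(1-\delta)^t$, so each is at most $1/(n(1-\delta n))\le3/(2n)$.

Every later action of source $I$ is a function of $(z_{I,n+1},\tau)$ and independent randomness. By Lemma 3, it is correct with probability at most
$$\tfrac12+\sqrt{3b\ln2/(4n)}\le\tfrac34 .$$
The loss is thus at least $q^2/12$. ∎

With $m=2k$, the bound reads $(m\delta H)^2/768$ for $b\le H/27$.

### B. One Interaction

*1) Setting.* Let $\kappa\le1$, $\ell\ge1$, and $d=k\ell$. Let $n\ge d$ be a power of two, and set $H=2n$ and $p=\kappa/(4n)$. Let $W=(w_{jt})$ be an $n\times n$ Hadamard matrix, so that $w_{jt}=\pm1$ and $WW^\top=nI$.

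- At times $t\le n$, the state of source $i$ is a fresh uniform $X_{i,t}\in\{\pm1\}^\ell$. Afterwards it is a fixed vector. Let $X_t\in\{\pm1\}^d$ be the concatenation over the sources.
- The watchers start idle. If all are idle at time $t\le n$, then with probability $p/(1-(t-1)p)$ they all become active together. Watcher $i$ then moves to the absorbing state $(t,X_{i,t})$. Call this time $\tau$, so that $\Pr(\tau=t)=p$ for each $t\le n$.
- At time $n+j$, each source plays a vector in $\{\pm1\}^\ell$. Let $a_j$ be the concatenation. If the watchers are active, the reward is $\frac12+\frac1{20}\psi(u_{j\tau}(a_j))$, where
$$u_{jt}(a)=w_{jt}\langle a,X_t\rangle/\sqrt d$$
and $\psi$ clips its argument to $[-10,10]$.

The activation probability in each step is at most $2p=\kappa/H$, which bounds the dependence level. For $k=1$, the MMDP is also $\delta$-dependent with $\delta=\kappa/H$. Its size is at most $1+n2^\ell$.

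*2) Result.*

**Proposition 2.** If $b\le n\ell/32$, then $J^*-J_b^*\ge\dfrac{\kappa}{1280}\sqrt{d/n}$.

*Proof:* The time $\tau$ is independent of the sources' data and actions. Hence
$$J=\frac\kappa{16}+\frac{\kappa}{160}\,C,\qquad C=\frac1{n^2}\sum_{j,t}\mathbf E\,\psi(u_{jt}(a_j)).$$
Let $C_0$ be the same average without clipping.

*Clipping has little effect.* Fix $j$ and a vector $a$, and write $u_t=u_{jt}(a)$. The variables $Y_t(a)=10(u_t-\psi(u_t))$ are independent and symmetric. They satisfy $|Y_t|\le u_t^2/4$, because $(|u_t|-20)^2\ge0$.

The normalized sign sum $u_t$ is sub-Gaussian with variance proxy one, so $\mathbf Ee^{u_t^2/4}\le\sqrt2$. For $0\le\zeta\le1$ it follows that
$$\mathbf Ee^{\zeta Y_t}=\mathbf E\cosh(\zeta Y_t)\le1+\zeta^2(\mathbf E\cosh Y_t-1)\le e^{\zeta^2/2}.$$
Apply Lemma 2 to $\zeta\sum_tY_t(a)-n\zeta^2/2$ with $\zeta=\sqrt{d/n}$. Since $Y_t(-a)=-Y_t(a)$,
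$$\mathbf E\max_a\Big|\frac1n\sum_tY_t(a)\Big|\le\frac{d\ln2}{\zeta n}+\frac\zeta2\le1.2\sqrt{d/n}.$$
Therefore $|C-C_0|\le0.12\sqrt{d/n}$ for every policy.

*Full memory.* Let $A$ and $X$ be the $n\times d$ matrices with rows $a_j$ and $X_t$. Then
$$C_0=\frac{\mathbf E\langle A,WX\rangle}{n^2\sqrt d}.$$
Each source can play the signs of its own columns of $WX$. Every entry of $WX$ is a sum of $n$ independent signs, with second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{n/3}$. This policy has $C_0\ge0.577\sqrt{d/n}$.

*Bounded memory.* Fix all private randomness of a $b$-bit policy. The memories at time $n+1$ determine $A$, which therefore ranges over at most $2^{kb}$ matrices. For each of them, $\|W^\top A\|_F^2=n^2d$. So $\langle A,WX\rangle/(n^2\sqrt d)$ is sub-Gaussian with variance proxy $1/n^2$. The sub-Gaussian maximal inequality gives
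$$C_0\le\sqrt{2kb\ln2}\,/\,n\le0.209\sqrt{d/n}.$$

The gap in $C$ is at least $(0.577-0.209-0.24)\sqrt{d/n}\ge\frac18\sqrt{d/n}$. ∎

### C. The Tradeoff

Define
$$\Phi=\min\big\{\kappa,\ \kappa\sqrt{m/b}\,\log N+\kappa^2\big\},$$
with $\Phi=\kappa$ when $b=0$.

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for $m\ge2$, $0<\kappa\le1$, $N\ge2^{28}$, and integers $0\le b\le\sqrt N$. Consider episodic MMDPs with $m$ agents and size at most $N$.

(a) Among those with dependence level at most $\kappa/H$, the supremum of $J^*-J_b^*$ lies between $c\,\Phi$ and $40\,\Phi$.

(b) Among the $\delta$-dependent ones with $m\delta H\le\kappa$, it lies between $c\,\Phi/m^2$ and $40\,\Phi$.

For $m=2$, both statements remain true when rewards are required to be monotone submodular.

*Proof:* The upper bounds follow from Theorem 1. For the lower bounds we may assume $b\ge1$, since the loss is nonincreasing in $b$ and $\Phi=\kappa$ at $b=1$. Agents not used in an example have one state and one action.

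(a) Proposition 1 with $k=1$, $n=9b$, and $\delta=\kappa/H$ gives loss at least $\kappa^2/192$. Its size is at most $54b\le N$.

In Proposition 2, take
$$\ell=\lfloor\tfrac14\log N\rfloor,\qquad k=\min\{\lfloor m/2\rfloor,\lceil b/\ell^2\rceil\}.$$
Let $n$ be the least power of two that is at least $\max\{k\ell,32b/\ell\}$. Then $n\le64\sqrt N$, so the size is at most $1+64N^{3/4}\le N$. Moreover,
$$\frac dn\ge\min\Big\{\frac12,\frac{k\ell^2}{64b}\Big\}\ge\frac1{64}\min\Big\{1,\frac{\lfloor m/2\rfloor\ell^2}{b}\Big\}.$$
The loss is therefore $\Omega(\kappa\min\{1,\sqrt{m/b}\log N\})$. The larger of the two losses is $\Omega(\Phi)$.

(b) Use the two-agent instances from (a), with $\kappa/m$ in place of $\kappa$. They are $\delta$-dependent with $\delta=\kappa/(mH)$. The larger loss is
$$\Omega\Big(\frac\kappa m\min\{1,\log N/\sqrt b\}+\frac{\kappa^2}{m^2}\Big)=\Omega(\Phi/m^2).$$

For $m=2$, Lemma 4 makes the rewards monotone submodular and divides the loss by four. ∎

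Part (a) describes three regimes within its range of $b$. Up to $m\log^2N$ bits, the loss is of order $\kappa$. It then falls as $b^{-1/2}$. From $m\kappa^{-2}\log^2N$ bits onward, it stays of order $\kappa^2$.

### D. The Ergodic Model

One might hope to replace $H$ by $\bar\lambda$ in Theorem 1 and cover every ergodic MMDP of [1]. This is impossible, because a nearly periodic chain can hold information for much longer than $\bar\lambda$ steps.

**Theorem 3.** There is an absolute constant $c'>0$ such that, for all $b\ge1$ and $\varepsilon>0$, some time-homogeneous, $\delta$-dependent, two-agent MMDP has the following properties.

- It has $O(b^3)$ local states and actions, and a monotone submodular reward in $[0,1]$.
- Every stationary policy induces an ergodic chain, and $\bar\lambda m\delta\le\varepsilon$.
- Some local policy exceeds every $b$-bit policy by at least $c'$ in long-run average reward.

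The proof is given in the Appendix.

## VII. Conclusions

For episodic MMDPs with $\kappa\le1$, we determined the worst-case loss from limiting each agent to $b\le\sqrt N$ bits. A short importance-weighted sample of the past removes the first-order cost of dependence, while two interactions force a second-order cost. The constants are absolute when dependence is measured by distance to a product kernel.

Three questions remain open. Under $\delta$-dependence, we have not determined the best dependence on $m$ throughout the tradeoff. We do not know whether a mixing condition stronger than bounded $\bar\lambda$ can replace episodes. Finally, our upper bound concerns memory during execution, and we make no claim that the policies can be computed in polynomial time.

## Appendix

*Proof of Theorem 3:* Let $\alpha=1/40$, $d=Lb$, and $n=d^3$, where $L$ is a large integer constant. Below, $o(1)$ tends to zero as $L\to\infty$, uniformly in the other parameters. Let $\eta>0$ be small, and put $\eta'=\eta/(1-\eta)$.

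*Construction.* Agent 1 has state $s_1\in\mathbb Z_{2n}$ and no choices. With probability $\eta$ it *refreshes* to a uniform state. Otherwise it moves to $s_1+1$. Independently of this move, the next state of agent 2 is:

- a *key*, showing $s_1\bmod n$, with probability $\eta'$;
- a *display* showing $s_1$, called a *hint*, with probability $\alpha\eta'$;
- a display showing a uniform element of $\mathbb Z_{2n}$, called a *decoy*, with probability $d\eta'$;
- blank otherwise.

A hint and a decoy showing the same value are the same state. Agent 2 plays an element of $\mathbb Z_{2n}$, and earns reward one if it equals $s_1$. Transitions ignore actions, and all two-step transition probabilities are positive. The MMDP is therefore ergodic under every stationary policy. It is $\delta$-dependent with $\delta=(1+\alpha)\eta'$.

*Ergodicity coefficient.* Let $r$ be any function of the joint state with values in $[0,1]$. Then $f=Pr$ depends only on $s_1$. If $\bar r$ is the uniform mean of $f$, then
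$$P^{j+1}r(s)-\bar r=(1-\eta)^j\big(f(s_1+j)-\bar r\big).$$
The partial sums of $f(s_1+j)-\bar r$ have absolute value at most $2n$. By Abel summation, the bias $\sum_{j\ge0}(P^jr-\bar r)$ has absolute value at most $2n+1$. Thus $\bar\lambda\le4n+2$ for every $\eta$, and a small enough $\eta$ gives $\bar\lambda m\delta\le\varepsilon$.

*Epochs.* Subtract the time from $s_1$, and translate keys, displays, and actions accordingly. The target is then a uniform *secret* that stays constant between refreshes. Fix a time $t$, and call the steps after the last refresh the *epoch*. We work in the limit $t\to\infty$.

Read backward from $t$, ignoring steps in which nothing happens. The steps are independently a refresh, key, hint, or decoy, with weights $1,1,\alpha,d$. Call the chronological sequence of keys and hints in the epoch its *word*. Then:

- the word is (hint, key) with probability $\alpha/(2+\alpha)^3$;
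- the word has at least two hints with probability at most $\alpha^2$;
- given the word, the numbers of decoys in its gaps are independent geometric variables with mean $d/(2+\alpha)$.

*A history-dependent policy.* Agent 2 compares the latest key with its last $d^2$ displays. It plays a matching display if there is one. Otherwise it plays one of the two elements with that residue at random.

The epoch has more than $d^2$ displays with probability at most $(d+\alpha)/d^2$. Among the last $d^2$ displays, one that is not a hint of this epoch has the secret's residue with probability at most $d^2/n$. So, up to a total error $o(1)$, the policy succeeds surely on words with a key and a hint. It succeeds with probability $1/2$ on words with a key and no hint.

*A $b$-bit policy.* We bound the success probability on four kinds of word.

1. On the empty word it is $1/(2n)$.
2. On a word with keys and no hint it is at most $1/2$.
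3. On the word (hint), condition on the times of the refresh and of the $v$ displays in the epoch. The displays are independent and uniform, and the secret is the one at an independent uniform position. A guess matches at most one more display than there are pairs of equal displays. The success probability is thus at most $\mathbf E[1/v+v/n]=o(1)$.
4. On the word (hint, key), condition on the history before the epoch, the times of the refresh, key, and displays, and the decoys after the key. Condition also on the residues modulo $n$ of the $v$ displays before the key. Each of these displays retains one independent uniform bit, and the hint's position is uniform. Just before the key, the agent's memory and state take at most $2^{b+1}$ values. The position is independent of these and of the bits. Even if the position is revealed, Lemma 3 bounds the success probability by $\frac12+\min\{\frac12,\sqrt{b/v}\}$. Since $v/b\to\infty$ in probability, this averages to $\frac12+o(1)$.

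Every other word either has at least two hints, or has both a hint and a key. The history-dependent policy is therefore ahead, at all large $t$, by at least
$$\frac{\alpha}{2(2+\alpha)^3}-\alpha^2-o(1)>8\cdot10^{-4}-o(1).$$
Fix $L$ large enough that this is positive, and apply Lemma 4. ∎
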